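# On Error Amplification by the EM Algorithm for Gaussian Mixture Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Jordan argued that EM behaves like Newton's method when the eigenvalues of its effective Hessian are close to one in magnitude. We determine how far this holds for the errors in the individual means. We study population EM, linearized at the true parameter, for Gaussian mixtures with known weights and a known common covariance. Suppose that the asymptotic rate is at most $\rho$ and that all weights are at least $e^{-L}$. As $\rho\to0$, uniformly for $1\le t\le\rho L$, the worst-case factor by which $t$ iterations multiply the largest error in a mean is

$$\left((1+o(1))\,\frac{4\rho^2L}{\pi t}\right)^{t/2}.$$

The worst case is over all dimensions and numbers of components, and well-separated mixtures attain it. In one dimension, $4/\pi$ is replaced by $1/\log(1/\rho)$. With no restriction on the rate or on $t$, and weights at least $\alpha\le1/9$, the supremum of the amplification is exactly $(1+\alpha^{-1/2})/2$. Three univariate components suffice to approach it.

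## 1 Introduction

Xu and Jordan (1995) wrote the EM step for a Gaussian mixture as the gradient of the log likelihood multiplied by a positive definite matrix $P$. Near a maximum with Hessian $H$, each iteration therefore multiplies the error by $J=I+PH$. Their Eq. (16) bounds the one-step contraction factor by the extreme eigenvalues of $PH$. Their Theorem 2 says that these eigenvalues approach $-1$ when only the means are estimated and the posterior probabilities approach zero or one. Together, these statements suggest that EM on a well-separated mixture removes almost all of a small error in one step.

Later work supports this picture under further hypotheses. Ma, Xu and Jordan (2000) showed that the local rate vanishes with the overlap of the components, for weights bounded away from zero. Zhao, Li and Sun (2020), Kwon and Caramanis (2020) and Segol and Nadler (2021) proved contraction of the largest error in a mean, under separation conditions that become stronger as the smallest weight decreases. Naim and Gildea (2012) found numerically that unbalanced weights can increase the effective condition number of overlapping mixtures. These results leave open how EM behaves when that condition number is known to be near one but the weights are arbitrary.

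The question arises because $PH$ need not be symmetric, and the powers of such a matrix can grow before they decay (Trefethen & Embree, 2005). If $J$ has spectral radius at most $\rho$ and all weights are at least $e^{-L}$, the usual symmetrization bounds the amplification after $t$ steps by $\rho^te^{L/2}$. It does not say whether any growth occurs.

In this paper we find the worst case for small $\rho$, including the constants, in the linearized population setting of Section 2. When $\rho^2L$ is large, the error can exceed its initial size until about iteration $(4/\pi)\rho^2L$. The logarithm of the peak amplification is about $(2/\pi e)\rho^2L$. To our knowledge, neither the examples nor the matching upper bounds were known. A two-component case of the examples shows that Eq. (16) of Xu and Jordan fails by an unbounded factor.

Section 2 describes the linearized algorithm. Section 3 proves the upper bound and Section 4 constructs mixtures that attain it. Section 5 compares EM with Newton's method and treats mixtures without separation. Section 6 contains our conclusions.

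## 2 The linearized EM algorithm

Let $f_j$ be the density of $N(m_j,I)$ on $\mathbb R^d$, and put

$$f=\sum_{j=1}^K\alpha_jf_j,\qquad h_j=\frac{\alpha_jf_j}{f}.$$

The weights $\alpha_j>0$ are known. A known common covariance reduces to this case by a linear change of coordinates. Population EM sends trial means $\mu=(\mu_1,\dots,\mu_K)$ to

$$M(\mu)_i=\frac{\int x\,h_i(x;\mu)f(x)\,dx}{\int h_i(x;\mu)f(x)\,dx},$$

where $h_i(\cdot\,;\mu)$ is the posterior probability computed from $\mu$. The true parameter $m$ is a fixed point.

Write a draw from $f$ as $X=m_Z+\xi$, where $Z$ is the label and $\xi\sim N(0,I)$. Let $E_i$ denote expectation given $Z=i$, and put $\xi_u=u^T\xi$. Differentiation shows that the Jacobian of $M$ at $m$ has blocks

$$J_{ij}=E_i\big[(\delta_{ij}-h_j(X))(X-m_i)(X-m_j)^T\big].\tag{1}$$

This is $I+PH$, with $P=\mathrm{diag}[\alpha_j^{-1}I]$ and $H$ the Hessian of the expected log likelihood.

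We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a block. For $v=(v_1,\dots,v_K)$ we put

$$\|v\|=\max_j|v_j|,\qquad \|v\|_p=\Big(\sum_j\alpha_j|v_j|^p\Big)^{1/p},\qquad\langle v,w\rangle=\sum_j\alpha_jv_j^Tw_j,$$

and we use the same symbols for the induced operator norms. Thus $\|J^t\|$ is the largest factor by which $t$ iterations multiply an infinitesimal error.

Draw a second label $Z'$ from the posterior given $X$, conditionally independently of $Z$, and let $\xi'=X-m_{Z'}$. Then $(Z',\xi')$ has the same law as $(Z,\xi)$. By Eq. (1),

$$(Jv)_i=E_i\big[\xi\,(\xi^Tv_Z-\xi'^Tv_{Z'})\big],\qquad \langle w,Jv\rangle=E\,\mathrm{Cov}(\xi^Tw_Z,\ \xi^Tv_Z\mid X).\tag{2}$$

The second identity is the missing-information formula of Dempster, Laird and Rubin (1977). Resampling the label is familiar from data augmentation (Liu, Wong & Kong, 1994).

Eq. (2) shows that $J$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues in $[0,1]$. The largest eigenvalue $r(J)$ is the asymptotic rate. If $r(J)\le\rho$, the eigenvalues of $-PH$ lie in $[1-\rho,1]$. Testing on vectors supported on one component also gives

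$$E_i[(1-h_i)\xi_u^2]=u^TJ_{ii}u\le\rho\qquad\text{for all unit }u.\tag{3}$$

Our object of study is

$$A_t(\rho,L)=\sup\big\{\|J^t\|:\ r(J)\le\rho,\ \min_j\alpha_j\ge e^{-L}\big\}.$$

We treat two classes together. In the *general class* both $K$ and $d$ are arbitrary. In the *univariate class* $K$ is arbitrary and $d=1$. We put $\ell=\log(1/\rho)$ and

$$\beta=\sqrt{2/\pi}\;\rho\quad\text{(general class)},\qquad\beta=\frac{\rho}{\sqrt{2\ell}}\quad\text{(univariate class)}.\tag{4}$$

The standard normal density and upper tail are $\phi$ and $\bar\Phi$. In Sections 3 and 4, asymptotic notation refers to $\rho\to0$ and is uniform in $t$, $L$ and the mixture.

## 3 Connection between the asymptotic rate and the error

We bound $J$ in the norm $\|\cdot\|_p$, with $p$ chosen according to the number of iterations. Let $\nu_p$ be the $L^p$ norm of a standard normal variable. Then $\nu_p\le\sqrt p$ for $p\geq2$, and $\nu_p\sim\sqrt{p/e}$ as $p\to\infty$.

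**Lemma 1** *Suppose $r(J)\le\rho$. Let $\mathcal S$ be a set of pairs $(i,j)$ with $i\ne j$, and let $J^{\mathcal S}$ retain only those blocks of $J$. Put $g_i=\sum_{j:(i,j)\in\mathcal S}h_j$. If $E_i[g_i|\xi_u|]\le b$ for all $i$ and all unit $u$, then for $p>2$,*

$$\|J^{\mathcal S}\|_p\le\nu_p\,b^{1-2/p}\rho^{1/p}.$$

**Proof.** Let $\chi$ be the indicator of $(Z,Z')\in\mathcal S$. Then $u^T(J^{\mathcal S}v)_i=-E_i[\chi\,\xi_u\,\xi'^Tv_{Z'}]$. Hölder's inequality with three factors gives

$$|u^T(J^{\mathcal S}v)_i|\le\big(E_i[\chi|\xi_u|]\big)^{1-2/p}\big(E_i[\chi\xi_u^2]\big)^{1/p}\big(E_i|\xi'^Tv_{Z'}|^p\big)^{1/p}.$$

By Eq. (3), the product of the first two factors is at most $b^{1-2/p}\rho^{1/p}$. Maximize over $u$, take $p$th powers and average over $i$ with weights $\alpha_i$. The claim follows because $E|\xi'^Tv_{Z'}|^p=\nu_p^p\|v\|_p^p$. □

The constants in Eq. (4) come from the log-concavity of the posterior probabilities.

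**Lemma 2** *Suppose $r(J)\le\rho$.*

*(a) For all $i$ and all unit $u$, $\ E_i[(1-h_i)|\xi_u|]\le(\sqrt{2/\pi}+o(1))\rho$.*

*(b) If $d=1$ and $g_i=\sum_{j:|m_j-m_i|>2\ell}h_j$, then $E_i[g_i|\xi|]\le(1+o(1))\rho/\sqrt{2\ell}$.*

**Proof.** The function $1/h_i$ is a sum of exponentials of affine functions, so $h_i$ is log-concave. Put $G(s)=E_i[1-h_i\mid\xi_u=s]$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $V=-\log(1-G)$ is convex.

Hence, for every $s_0$, we have $G\ge G(s_0)$ on one of the two half-lines starting at $s_0$. Eq. (3) says that $\int Gs^2\phi\le\rho$. Since $\int_R^\infty s^2\phi\ge\phi(R)$ for $R\ge1$, we obtain

$$G(s)\le\rho/\phi(R)\qquad\text{for }|s|\le R,\ R\ge 1.\tag{5}$$

(a) Fix $R$. By Eq. (5), $G\le V\le(1+o(1))G$ on $[-R,R]$. On $(0,R]$ the function $V(s)+V(-s)$ is nondecreasing and $1/s$ is decreasing. Chebyshev's integral inequality for the measure $s^2\phi(s)\,ds$ gives

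$$\int_{-R}^RV|s|\phi\le c_R\int_{-R}^RVs^2\phi,\qquad c_R=\frac{\int_0^Rs\phi}{\int_0^Rs^2\phi}.$$

The region $|s|>R$ contributes at most $\rho/R$ to $\int G|s|\phi$. Thus $\int G|s|\phi\le(c_R+1/R+o(1))\rho$. Finally, $c_R\to\sqrt{2/\pi}$ as $R\to\infty$.

(b) Define $R>0$ by $\phi(R)=2\rho$, so that $R\sim\sqrt{2\ell}$. By Eq. (5), $\sum_{j\ne i}h_j/h_i\le1$ at $\xi=\pm R$. Each ratio $h_j/h_i$ is proportional to $e^{(m_j-m_i)\xi}$. Comparing with $\xi=R$ for the means to the right of $m_i$, and with $\xi=-R$ for those to the left, gives $g_i\le2e^{-2\ell}=2\rho^2$ on $|\xi|\le R-1$. Eq. (3) then yields $E_i[g_i|\xi|]\le2\rho^2+\rho/(R-1)$. □

**Theorem 1** *For each $\eta>0$ there is $\rho_0>0$ such that, in either class, for all $\rho\le\rho_0$, all $L$ and all integers $1\le t\le\rho L$,*

$$A_t(\rho,L)\le\Big((1+\eta)\,\beta\sqrt{2L/t}\Big)^t.$$

**Proof.** Take $p=2L/t\ge2/\rho$. Since $\|v\|_p\le\|v\|\le e^{L/p}\|v\|_p$, we have

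$$\|J^t\|\le e^{L/p}\|J\|_p^t=(\sqrt e\,\|J\|_p)^t.\tag{6}$$

It suffices to prove $\|J\|_p\le(1+o(1))\beta\sqrt{p/e}$. Terms of size $O(\rho\ell)$ are negligible here, because $\beta\sqrt p\ge\sqrt{\rho/\ell}$.

The block diagonal part of $J$ has norm at most $\rho$, by Eq. (3). In the general class, let $\mathcal S$ consist of all pairs $i\ne j$. In the univariate class, let it consist of the pairs with $|m_i-m_j|>2\ell$. Lemma 2 allows $b=(1+o(1))\beta$ in Lemma 1. Since $(\rho/b^2)^{1/p}\to1$, this gives $\|J^{\mathcal S}\|_p\le(1+o(1))\beta\sqrt{p/e}$.

In the univariate class the pairs with $i\ne j$ and $|m_i-m_j|\le2\ell$ remain. By Eq. (3) and Lemma 2(a), their absolute row sums are at most

$$E_i[(1-h_i)(\xi^2+2\ell|\xi|)]\le(1+2\ell)\rho.$$

Because $\alpha_i|J_{ij}|$ is symmetric, the same bound holds for the norm $\|\cdot\|_1$ of this part. By interpolation it holds for $\|\cdot\|_p$. □

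## 4 Mixtures that attain the bound

The mechanism is visible with two univariate components. Put a light component at $0$ and a heavy one at $\Delta$, with weight ratio $e^{\Delta^2/2-z\Delta}$. The decision boundary then lies at $z$.

As $\Delta\to\infty$ with $z$ fixed, Eq. (1) shows that the response of the light mean to its own error tends to $\bar\Phi(z)+z\phi(z)$. Its response to an error in the heavy mean is asymptotic to $\Delta\phi(z)$. The heavy mean hardly responds at all, so this large entry has almost no effect on the eigenvalues.

A chain of such links is extremal in one dimension. In high dimension we do better by spreading the decision boundary over many orthogonal faces. Each face is shared between two heavy components, whose errors can act in opposite directions.

**Theorem 2** *For each $\eta\in(0,1/10)$ there is $\rho_0>0$ with the following property. In either class, for all $\rho\le\rho_0$, all $L$ and all integers $1\le t\le\rho L$, there is a mixture with $r(J)\le\rho$ and weights at least $e^{-L}$ such that*

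$$\|J^s\|\ge\Big((1-4\eta)\,\beta\sqrt{2L/t}\Big)^s\qquad\text{for }s=1,\dots,t.$$

*Its means are at least $\rho^{-2/5}$ apart, and $E_i[1-h_i]\le\rho$ for every $i$. In the univariate class it has $t+\lfloor\eta t\rfloor+1$ components.*

**Proof.** Throughout, $\rho$ is sufficiently small in terms of $\eta$.

**(1) Construction.** Put

$$T=t+\lfloor\eta t\rfloor,\qquad\Delta=\sqrt{2L/T},\qquad\theta=\Delta^{-1/10},\qquad n=\lceil\ell^2\rceil.$$

Then $\Delta\ge\rho^{-1/2}$ and $\theta\le\rho^{1/20}$. The components are the nodes of a rooted tree with all leaves at depth $T$. Node $i$ has depth $k_i$ and carries a unit vector $u_i$. The root, labelled $0$, has mean zero. For a child $j$ of $i$ we set

$$m_j=m_i+\Delta u_j,\qquad\alpha_j=e^\omega\alpha_i,\qquad\omega=\Delta^2/2-z\Delta,$$

and we normalize the weights to sum to one. The remaining choices depend on the class.

*Univariate class.* The tree is a path and every $u_i$ equals $1$. The number $z>0$ solves $\bar\Phi(z)+z\phi(z)=(1-\eta)\rho$.

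*General class.* Take an orthonormal basis consisting of $u_0$ and of $n$ vectors $e_{i,1},\dots,e_{i,n}$ for each non-leaf $i$. Such a node has $2n$ children, with directions

$$u_j=\sqrt{1-\gamma^2}\,e_{i,q}+\gamma u_i,\qquad 1\le q\le n,\quad\gamma\in\{\theta,2\theta\}.$$

The number $z$ solves $n\bar\Phi(z)=(1-\eta)\rho$.

In both cases $z\sim\sqrt{2\ell}$, $\phi(z)\le\rho$ and $0<\omega<\Delta^2/2$. The root has the smallest weight, and

$$\alpha_0\ge(1+2ne^\omega)^{-T}\ge e^{-T\Delta^2/2}=e^{-L}.$$

For a child $j$ of $i$, at the point $m_i+\xi$,

$$h_j/h_i=\exp\{\Delta(u_j^T\xi-z)\}.\tag{7}$$

**(2) Distances.** Let $l\ne i$ and $\Delta_{il}=|m_l-m_i|$. Suppose the path from $i$ to $l$ takes $a$ steps toward the root and then $b$ steps away from it. Put $S=\Delta_{il}^2/\Delta^2$. We claim that

$$S\ge\tfrac12\theta^2(a+b),\qquad\text{and}\qquad S\ge(1+\theta^2)(b-a)\ \text{ unless $l$ is a child of $i$}.\tag{8}$$

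In the univariate class one of $a,b$ is zero and $S=(a+b)^2$, so the claim is clear.

In the general class all the $u_j$ have nonnegative inner products. The inner product of a node's direction with that of its child is at least $\theta$. A sum of $k\ge1$ consecutive directions along a branch therefore has squared length at least $k+2\theta(k-1)$. This proves Eq. (8) when $a=0$ or $b=0$.

Otherwise let $i'$ and $l'$ be the children of the last common ancestor that lead to $i$ and $l$. Put $x=(m_i-m_{i'})/\Delta$ and $y=(m_l-m_{l'})/\Delta$. Then

$$x=\sigma u_{i'}+x',\qquad y=\tau u_{l'}+y',\qquad 0\le\sigma,\tau\le3\theta.$$

Here $x'$ and $y'$ are combinations of basis vectors belonging to the two disjoint subtrees. They are orthogonal to each other and to $u_{i'}$ and $u_{l'}$. With $c=u_{i'}^Tu_{l'}\in[0,1]$,

$$S=|u_{l'}-u_{i'}|^2+2(\sigma+\tau)(1-c)+|x|^2+|y|^2-2\sigma\tau c.$$

The first term is at least $\theta^2$. Also $|x|^2-2\sigma\tau\ge(a-1)/2$, since $|x|^2\ge a-1$ and since $\sigma=0$ when $a=1$. Hence

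$$S\ge\theta^2+\tfrac12(a-1)+(b-1)+2\theta(b-2)_+,$$

which implies Eq. (8). In every case $S\ge\theta^2$, so the means are at least $\Delta^{9/10}\ge\rho^{-2/5}$ apart.

Let $k(i,l)=a+b$. At most $(2n+1)^k\le\Delta^k$ nodes $l$ have $k(i,l)=k$. For these nodes $\Delta_{il}\le k\Delta$ and $\theta^4\Delta_{il}^2\ge k\Delta^{7/5}/2$. Consequently

$$\sum_{l\ne i}\Delta^{k(i,l)}(2+\Delta_{il})^2e^{-\theta^4\Delta_{il}^2/64}\le\sum_{k\ge1}\Delta^{2k}(2+k\Delta)^2e^{-k\Delta^{7/5}/128}\le e^{-\Delta}.\tag{9}$$

**(3) Components other than children.** Call $l$ *remote from $i$* if it is neither $i$ nor a child of $i$. For such $l$, Eq. (8) gives $\log(\alpha_l/\alpha_i)\le(1-\theta^2/2)\Delta_{il}^2/2$.

For $0\le\lambda\le1$ we have $h_l\le(\alpha_lf_l/\alpha_if_i)^\lambda$ and $E_i(f_l/f_i)^\lambda=e^{-\lambda(1-\lambda)\Delta_{il}^2/2}$. Taking $\lambda=\theta^2/4$ gives

$$E_ih_l\le e^{-\theta^4\Delta_{il}^2/32}.$$

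By the Cauchy–Schwarz inequality, each of $E_ih_l$, $|E_i[h_l\xi\xi^T]|$ and $|J_{il}|$ is at most $(2+\Delta_{il})e^{-\theta^4\Delta_{il}^2/64}$. By Eq. (9), each of these quantities sums over remote $l$ to at most $e^{-\Delta}$, even with the additional factor $\Delta^{k(i,l)}$.

**(4) Children.** Fix a non-leaf $i$ and write $X=m_i+\xi$. We approximate the posterior of each child $j$ by an indicator $h_j^0$. In the univariate class, $h_j^0=1\{\xi>z\}$. In the general class, put $y_q=e_{i,q}^T\xi$ and $w=u_i^T\xi$, which are independent standard normal variables. Then

$$h_j^0=1\{y_q>z,\ w>0\}\ \text{ if }\gamma=2\theta,\qquad h_j^0=1\{y_q>z,\ w<0\}\ \text{ if }\gamma=\theta.$$

We claim that

$$E_i|h_j-h_j^0|\le\rho^{1.02}.\tag{10}$$

Let $\tilde h_j$ be the posterior computed from $i$ and its children alone. The difference $|h_j-\tilde h_j|$ is at most the total posterior of the remote nodes, whose mean is at most $e^{-\Delta}$.

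In the general class, discard the following events.

- One of $|w|,|y_1|,\dots,|y_n|$ exceeds $2z$. This has probability $O(n\rho^4)$.
- Some $|y_q-z|\le\sqrt\theta$. This has probability $O(n\rho\sqrt\theta)$.
- Two of the $y_q$ exceed $z$. This has probability at most $\rho^2$.
- Some $y_q>z$ and $|w|\le\sqrt\theta$. This has probability at most $\rho\sqrt\theta$.

Their total probability is $O(n\rho^{1.025})$. Outside them, $|u_j^T\xi-y_q|\le5z\theta\le\sqrt\theta/2$. Moreover, for fixed $q$, the value of $u_j^T\xi$ at $\gamma=2\theta$ minus its value at $\gamma=\theta$ is $\theta w+O(z\theta^2)$.

It follows that the largest of the numbers $z$ and $u_j^T\xi$, as $j$ ranges over the children, exceeds all the others by at least $\theta^{3/2}/2$. It belongs to child $j$ exactly when $h_j^0=1$. By Eq. (7),

$$|\tilde h_j-h_j^0|\le2n\exp(-\Delta^{17/20}/2).$$

This proves Eq. (10). In the univariate class the same argument applies after discarding only $\{|\xi-z|\le\sqrt\theta\}$.

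Hölder's inequality now gives, uniformly over unit $u$,

$$\sum_{j}E_i\big[|h_j-h_j^0|(1+\xi_u^2)\big]=O\big(n(\rho^{1.02})^{0.99}\big)=o(\beta),\tag{11}$$

where the sum is over the children of $i$.

The moments of the indicators are explicit. In the general class,

$$\sum_jE_i[h_j^0\xi\xi^T]=n\bar\Phi(z)I+z\phi(z)\sum_qe_{i,q}e_{i,q}^T,\qquad\sum_j|E_i[h_j^0w]|=\sqrt{2/\pi}\;n\bar\Phi(z),$$

and $z\phi(z)=O(\ell\rho/n)=o(\rho)$. In the univariate class the corresponding values are $\bar\Phi(z)+z\phi(z)$ and $\phi(z)$. Using Eq. (11) and step (3), we obtain in both classes

$$|J_{ii}|\le(1-\eta+o(1))\rho,\qquad\sum_j|E_i[h_j\,u_i^T\xi]|=(1-\eta+o(1))\beta,\tag{12}$$

as well as $E_i[1-h_i]\le\rho$. At a leaf all other nodes are remote, so $|J_{ii}|$ and $E_i[1-h_i]$ are at most $e^{-\Delta}$.

**(5) The asymptotic rate.** The matrix $J$ is similar to the symmetric matrix with blocks $\hat J_{il}=\sqrt{\alpha_i/\alpha_l}\,J_{il}$. For $l\ne i$ we have $f\ge2\sqrt{\alpha_i\alpha_lf_if_l}$. Also, $\sqrt{f_if_l}$ is $e^{-\Delta_{il}^2/8}$ times the density of $N((m_i+m_l)/2,I)$. Eq. (1) and the Cauchy–Schwarz inequality give

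$$|\hat J_{il}|\le\tfrac12(1+\Delta_{il}^2/4)e^{-\Delta_{il}^2/8}.$$

By Eq. (9), these block norms have row sums at most $e^{-\Delta}$. Thus $r(J)\le\max_i|J_{ii}|+e^{-\Delta}\le\rho$.

**(6) Growth of the powers.** For a child $j$ of $i$, Eq. (1) reads

$$J_{ij}=b_ju_j^T-E_i[h_j\xi\xi^T],\qquad b_j=\Delta E_i[h_j\xi].$$

Write $J=B+R$, where $B$ consists of the blocks $b_ju_j^T$. Put $g=(1-2\eta)\beta\Delta$ and $\varepsilon=4n\rho$. For every non-leaf $i$ and unit $u$, Eq. (12) and Lemma 2(a) give

$$\sum_j|u_i^Tb_j|\ge g,\qquad\sum_j|u^Tb_j|\le\rho\Delta\le2\sqrt\ell\,g.\tag{13}$$

The diagonal and child blocks of $R$ have norm at most $\rho$, by Eq. (3). With step (3), this gives for every $i$

$$\sum_l\Delta^{(k_l-k_i-1)_+}|R_{il}|\le(2n+1)\rho+e^{-\Delta}\le\varepsilon.\tag{14}$$

Note that $\varepsilon/g=O(\ell^{5/2}\sqrt\rho)$.

Let $y^{(0)}$ equal $u_0$ at the root and zero elsewhere, and let $y^{(s)}=(J^T)^sy^{(0)}$. The norm dual to $\|\cdot\|$ is $\sum_i|y_i|$. Define

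$$a_s=\sum_i|u_i^Ty_i^{(s)}|,\qquad c_s=\sum_i|(I-u_iu_i^T)y_i^{(s)}|,\qquad\zeta_s=\sum_{i\text{ a leaf}}|y_i^{(s)}|.$$

Then $\|J^s\|\ge a_s$. Each non-root node $j$ has a unique parent $i$, and $(B^Ty)_j=u_j\,b_j^Ty_i$. Eqs. (13) and (14) therefore yield

$$a_{s+1}\ge g(a_s-\zeta_s)-2\sqrt\ell\,g\,c_s-\varepsilon(a_s+c_s),\qquad c_{s+1}\le\varepsilon(a_s+c_s).\tag{15}$$

The same equations show that $\sum_i\Delta^{k_i}|y_i^{(s)}|$ grows by a factor of at most $3\sqrt\ell\,g\Delta$ per step. For $s\le t-1$ we have $T-s\ge\eta t$, and hence

$$\zeta_s\le\Delta^{s-T}(3\sqrt\ell\,g)^s\le(6\sqrt\ell\,\Delta^{-\eta})^t(g/2)^s\le(g/2)^s/\ell.$$

We prove by induction that $a_s\ge((1-\eta)g)^s$ and $c_s\le a_s/\ell$ for $s\le t$. Both hold at $s=0$. If they hold at some $s<t$, then $\zeta_s\le a_s/\ell$, and Eq. (15) gives

$$a_{s+1}\ge g a_s\Big(1-\frac1\ell-\frac2{\sqrt\ell}-\frac{2\varepsilon}g\Big)\ge(1-\eta)ga_s,\qquad c_{s+1}\le2\varepsilon a_s\le a_{s+1}/\ell.$$

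Finally, $(1-\eta)g\ge(1-4\eta)\beta\sqrt{2L/t}$, because $T\le(1+\eta)t$. □

## 5 Convergence comparisons

Put $t_*=2\beta^2L$. Explicitly,

$$t_*=\frac4\pi\rho^2L\quad\text{(general class)},\qquad t_*=\frac{\rho^2L}{\log(1/\rho)}\quad\text{(univariate class)}.$$

Theorems 1 and 2 together say that, as $\rho\to0$,

$$A_t(\rho,L)=\big((1+o(1))\,t_*/t\big)^{t/2}\qquad\text{uniformly for }1\le t\le\rho L.\tag{16}$$

**Corollary 1** *Let $\rho\to0$, with $L$ depending on $\rho$. The following hold in either class.*

*(a) If $t_*\to c\in[0,\infty]$, then $A_1\to\sqrt c$.*

*(b) If $t_*\to\infty$, the least $t$ such that $A_s\le1/2$ for all $s\ge t$ is $(1+o(1))t_*$.*

*(c) If $t_*\to\infty$, then $\log\sup_tA_t=(1+o(1))\,t_*/(2e)$.*

**Proof.** Part (a) follows from Eq. (16) when $L\ge1/\rho$. When $L<1/\rho$, both $t_*$ and $A_1(\rho,L)\le A_1(\rho,1/\rho)$ tend to zero.

For (b), fix $\delta\in(0,1)$ and let $t_1=\lceil(1+\delta)t_*\rceil$. Since $t_*=o(\rho L)$, Eq. (16) applies up to $2t_1$. It gives $A_t>1$ for $1\le t\le(1-\delta)t_*$ and $A_t\le1/2$ for $t_1\le t\le2t_1$. Every larger integer is a sum of integers in the latter range, and $A_{s+t}\le A_sA_t$.

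For (c), it now suffices to maximize Eq. (16) over $t\le t_1$. The function $(t/2)\log(t_*/t)$ has maximum $t_*/(2e)$, attained at $t=t_*/e$. □

At a nondegenerate maximum, Newton's method has Jacobian zero. Part (a) identifies when a vanishing asymptotic rate forces EM to imitate it: $\|J\|\to0$ throughout the general class if and only if $\rho^2L\to0$. The threshold for guaranteed one-step contraction is $\rho^2L=\pi/4$.

We can also compare with Eq. (16) of Xu and Jordan (1995). When only the means vary, it bounds the Euclidean operator norm of $J$ by $(1+\lambda_M^2-2\lambda_m)^{1/2}$, where $\lambda_m$ and $\lambda_M$ are the extreme eigenvalues of $-PH$. This quantity is at most $\sqrt{2\rho}$.

Now fix a small $\rho$ and take $t=1$ in the univariate case of Theorem 2. The mixture has two components, so the Euclidean norm of $J$ is at least $\|J\|/\sqrt2$. This tends to infinity with $L$. Their bound is valid when $PH$ is symmetric, but in general no neighborhood of $-1$ for the eigenvalues of $PH$ ensures a bounded one-step factor.

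We finally remove the restriction on the rate. The worst case can then be found exactly, and it changes abruptly between two and three components.

**Theorem 3** *Consider the mixtures of Section 2 whose weights are all at least $\alpha$, where $0<\alpha\le1/9$.*

*(a) The supremum of $\|J^t\|$ over these mixtures and all $t\ge1$ is $(1+\alpha^{-1/2})/2$. It is approached by univariate mixtures with three distinct means.*

*(b) Over two-component mixtures the supremum is $\Theta(\sqrt{\log(1/\alpha)})$ as $\alpha\to0$.*

**Proof.** (a) Since $J^t$ is self-adjoint with spectrum in $[0,1]$, we can write $J^t=(I+Q)/2$ with $\|Q\|_2\le1$. Thus

$$|(J^tv)_i|\le\tfrac12\big(|v_i|+\alpha_i^{-1/2}\|v\|_2\big)\le\tfrac12(1+\alpha^{-1/2})\|v\|.$$

For the lower bound take

$$(\alpha_1,\alpha_2,\alpha_3)=\Big(\frac{1-2\alpha-\sqrt\alpha}2,\ \frac{1+\sqrt\alpha}2,\ \alpha\Big),\qquad w=(1,\,-1,\,1+\alpha^{-1/2}).$$

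All three weights are at least $\alpha$, and $\langle w,\mathbf 1\rangle=0$. Choose $a\in\mathbb R^3$ orthogonal to $\mathbf 1$ and $w$ for $\langle\cdot,\cdot\rangle$, with $\|a\|=1$. Its entries are distinct, because no entry of $w$ vanishes. Put $m_j=\epsilon a_j$ and let $\epsilon\to0$.

We use a moment expansion, as is usual for nearly coincident means (see Katsevich & Bandeira, 2020). The constants below may depend on $\alpha$. By Eq. (2),

$$\langle v,(I-J)v\rangle=\int\frac{\big(\sum_j\alpha_jv_j\phi'(x-m_j)\big)^2}{f(x)}\,dx.$$

Taylor's theorem gives

$$\sum_j\alpha_jv_j\phi'(x-m_j)=\langle v,\mathbf 1\rangle\phi'(x)-\epsilon\langle v,a\rangle\phi''(x)+O\big(\epsilon^2\|v\|e^{2|x|}\phi(x)\big).$$

For $\epsilon\le1$ we also have $e^{-|x|-1}\le f/\phi\le e^{|x|}$. Hence the quadratic form is $O(\epsilon^4)$ at $w$. On $w^\perp$, which is spanned by $\mathbf 1$ and $a$, it is at least $c\epsilon^2\|v\|_2^2$ for small $\epsilon$, because $\phi'$ and $\phi''$ are linearly independent.

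Thus $I-J$ has two eigenvalues of size at least $c\epsilon^2$ and one of size $O(\epsilon^4)$. The eigenvector of the latter tends to the direction of $w$. For $t=\lceil\epsilon^{-3}\rceil$, the matrix $J^t$ therefore tends to the orthogonal projection onto $w$.

For $v=(1,-1,1)$ we have $\langle v,w\rangle=1+\sqrt\alpha$ and $\langle w,w\rangle=2(1+\sqrt\alpha)$. So $J^tv\to w/2$, which has norm $(1+\alpha^{-1/2})/2$.

(b) Put $L=\log(1/\alpha)$. The lower bound follows from Theorem 2 with $t=1$ and $\rho$ fixed. For the upper bound, Lemma 1 with $b=\rho=1$ and $p=2+L$ gives

$$\|J\|\le e^{L/p}(1+\nu_p)=O(\sqrt L).$$

Let $u$ be a unit vector along a line through both means. By Eq. (1),

$$J=J^\parallel\otimes uu^T+J^\perp\otimes(I-uu^T)$$

for two $2\times2$ matrices, the second being absent when $d=1$. Let $N$ be either one, with eigenvalues $0\le\lambda_-\le\lambda_+\le1$. Then $\|N\|\le\|J\|$ and

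$$N^t=\lambda_-^tI+\Big(\sum_{s<t}\lambda_-^s\lambda_+^{t-1-s}\Big)(N-\lambda_-I).$$

Label the components so that $\alpha_1\ge1/2$. Then $E_1h_1=\alpha_1\int f_1^2/f\ge1/2$. A standard normal variable lies in $[-1/2,1/2]$ with probability less than $2/5$. Thus $E_1[h_1\xi_{u'}^2]\ge1/40$ for every unit $u'$.

It follows that $\lambda_-\le N_{11}\le39/40$. Hence $\|N^t\|\le1+40(\|J\|+1)$ for all $t$, and adding the two parts proves the claim. □

## 6 Conclusions

We have determined, to leading order, what a well-conditioned effective Hessian guarantees about the errors in the individual means. For small asymptotic rate $\rho$, the answer is governed by $\rho^2\log(1/\alpha_{\min})$. When this quantity is small, EM contracts strongly in one step, whatever the dimension and the number of components. When it is large, an error can pass from heavy components to successively lighter ones and grow at each step, even though every component is classified almost perfectly.

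This growth is transient. It changes neither the asymptotic rate nor the monotonicity of the likelihood, which is insensitive to errors in light components. The well-separated examples need very small weights, and Theorem 1 shows that this is unavoidable. Without separation the effect appears at ordinary weights: by Theorem 3, a smallest weight of one percent allows amplification arbitrarily close to $5.5$.

Our results concern the linearized population algorithm with known weights and a known common covariance. We leave open the sharp constants for equal weights, for fixed dimension $d\ge2$, and for the algorithm that also estimates weights and covariances.
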